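# Effective Bandwidths Are Safe at Every Buffer Size: Capacity Planning in Single-Class Fluid Networks with Associated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Networks are often dimensioned by replacing random inputs with effective bandwidths. We show that this replacement gives guarantees at every buffer size, with no constant depending on the network. Our setting is a discrete-time, single-class, open fluid network with constant capacities, fixed routing fractions and arbitrary topology. The inputs are stationary and associated, which allows Poisson streams of calls with arbitrary traffic profiles. If a node's capacity covers its network effective bandwidth at parameter $\delta$, its steady-state backlog is dominated in increasing convex order by an exponential variable of mean $1/\delta$. With buffer $B$, its loss rate is at most $e^{-\delta B}$ times its mean unused capacity. Both bounds are sharp. For unlimited buffers, planning under an exponential bound on each entire tail therefore has an exact deterministic equivalent. When feasible, it has a least solution, for both continuous and integer capacities. For finite buffers and one chance constraint per node, that solution is always feasible, and it is asymptotically optimal for linear costs in the large deviation scaling.

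**Keywords:** stochastic programming, chance constraints, capacity planning, fluid networks, effective bandwidths, association, Lundberg inequality, least elements.

## 1. Introduction

Capacity must be installed before the traffic that will use it is known. A planner therefore asks for the cheapest capacities that keep overflow below a specified probability at each node. These probabilities are rarely available in closed form, because the traffic reaching a node has already been delayed, split and merged elsewhere.

Birge and Dempster [1996] place this problem at the top of their scheduling hierarchy. They describe a finite-buffer network by an order complementarity problem. They then use the Chernoff bound to replace chance constraints on offered flows with linear constraints on effective bandwidths, and propose this reduction for queueing networks as well. Their argument does not follow the traffic through the buffers. Two questions thus remain. Does the deterministic plan meet the chance constraints inside the network, at the buffer sizes actually installed? Which deterministic constraints require no more capacity than is necessary?

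For one queue with independent increments, the first question is answered by the Lundberg inequality (see Kingman [1970] and Kelly [1991]). For one queue with Markov inputs, martingale bounds are available with prefactors determined by the modulating chain (see, for example, Buffet and Duffield [1994] and Liu, Nain and Towsley [1997]). Some assumption is needed, since effective bandwidths can understate congestion as well as overstate it (Choudhury, Lucantoni and Whitt [1996]). The network bounds of Yaron and Sidi [1993] and Chang [1994] have constants that depend on the upstream system. Exact transforms are known for special trees with Lévy input (Dębicki, Dieker and Rolski [2007]).

Most other network results are asymptotic. They concern large buffers (de Veciana, Courcoubetis and Walrand [1994], Chang [1995], Miyazawa [2019], Puhalskii [2026]) or many sources (Wischik [1999]). A decay rate alone does not certify any particular chance constraint. Capacity planning for general networks has accordingly relied on approximation and simulation (see Dieker, Ghosh and Squillante [2017]).

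We address both questions for single-class fluid networks in discrete time, with constant capacities, fixed routing fractions and stationary associated inputs. In Section 2, we describe the model and show that association is inherited by all internal flows. In Section 3, we prove a Lundberg inequality and a loss inequality for stationary associated sequences. We know of no earlier version of either in this generality, even for one queue.

Section 4 contains the main result, Theorem 3. One deterministic inequality guarantees at node $j$ that

$$\Pr\{\text{overflow}\}\le e^{1-\delta B_j},\qquad \text{loss rate}\le e^{-\delta B_j}\times\text{mean unused capacity}.$$

This holds whatever the number of nodes, the feedback, the other buffer sizes and the loads elsewhere. We also show that the deterministic inequality is necessary when buffers are large.

In Section 5, we solve the resulting planning problem. Its constraints are reverse convex, but its feasible set has a least element. This plan is exactly optimal when buffers are unlimited and entire tails are constrained. With finite buffers and one chance constraint per node, it is feasible at every scale and asymptotically optimal for linear costs.

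## 2. The Network Model and Association.

We use a discrete-time fluid form of the network of Birge and Dempster. There are $d$ nodes. Node $k$ has capacity $\mu_k\ge0$ per period and buffer size $B_k\in[0,\infty]$. It sends the fraction $p_{kl}$ of its output to node $l$. The matrix $P=(p_{kl})$ is substochastic with spectral radius less than one, so $R:=\mathrm{Id}-P^\top$ has a nonnegative inverse. Vector inequalities, minima $\wedge$ and positive parts are coordinatewise. We write $e_k$ for a unit vector and, for any sequence $V$,

$$V(s,t]:=V(s+1)+\dots+V(t).$$

Let $A(t)\in\mathbb R^d_+$ be the external input in period $t$. Given the contents $Q(t-1)$, the inflow $I(t)$ and outflow $D(t)$ solve the traffic equations

$$I(t)=A(t)+P^\top D(t),\qquad D(t)=(Q(t-1)+I(t))\wedge\mu. \tag{1}$$

The *backlog* $U$ before discarding, the retained content $Q$, the *loss* $Z$ and the *unused capacity* $Y$ are

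$$
\begin{aligned}
U(t)&=(Q(t-1)+I(t)-\mu)^+, & Q(t)&=U(t)\wedge B,\\
Z(t)&=U(t)-Q(t), & Y(t)&=\mu-D(t).
\end{aligned}\tag{2}
$$

Thus $Q(t)=Q(t-1)+I(t)-\mu+Y(t)-Z(t)$.

A family of random variables is *associated* if any two bounded nondecreasing functions of finitely many of its members have nonnegative covariance. Independent variables are associated. Association is preserved by nondecreasing functions, by unions of independent families and by limits in distribution (Esary, Proschan and Walkup [1967]). By induction and truncation, nonnegative nondecreasing functions $F_1,\dots,F_n$ of a finite associated family satisfy

$$\mathbb E\prod_i F_i\ \ge\ \prod_i\mathbb EF_i. \tag{3}$$

**Assumption 1:** The sequence $\{A(t):t\in\mathbb Z\}$ is stationary, and the family of all its coordinates $A_k(t)$ is associated. ∎

By (3), $\ln\mathbb Ee^{\theta\cdot A(0,n]}$ is superadditive in $n$ for $\theta\ge0$. Hence

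$$a(\theta):=\lim_{n\to\infty}\frac1n\ln\mathbb Ee^{\theta\cdot A(0,n]}=\sup_{n\ge1}\frac1n\ln\mathbb Ee^{\theta\cdot A(0,n]} \tag{4}$$

exists in $[0,\infty]$. This function is convex, nondecreasing and lower semicontinuous, with $a(0)=0$. The usual *effective bandwidth* of the input at node $k$ is $a(\delta e_k)/\delta$.

For example, let calls arrive in a Poisson process of rate $\nu$ with independent, identically distributed traffic profiles. A profile may bring fluid to several nodes in any pattern over time. The input is associated by the Harris–FKG inequality for Poisson processes (see Last and Penrose [2017]). If $V$ is the vector of total volumes brought by one call, then $a(\theta)=\nu(\mathbb Ee^{\theta\cdot V}-1)$. This includes the Poisson streams of Markov-modulated calls mentioned by Birge and Dempster.

Assumption 1 also holds for nondecreasing functions of a stationary, stochastically monotone chain on a finite totally ordered set, such as a positively correlated on–off source. Independent inputs satisfying it may be superposed.

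We obtain the steady state by the construction of Loynes [1962]. A superscript $s$ denotes the network started empty at time $s$. The monotonicity below is a discrete-time counterpart of that in Kella and Whitt [1996].

**Lemma 1.** *For $t>s$, the coordinates of $I^s(t),U^s(t),Q^s(t),Z^s(t)$ and $-Y^s(t)$ are nondecreasing functions of $A(s+1),\dots,A(t)$. They increase as $s\downarrow-\infty$. Under Assumption 1, the limits are jointly stationary, the family $\{I_k(t),Z_k(t),-Y_k(t)\}$ is finite-valued and associated, and*

$$U_j(0)\le\sup_{n\ge0}\{I_j(-n,0]-n\mu_j\}. \tag{5}$$

**Proof.** The map $I\mapsto A+P^\top((Q+I)\wedge\mu)$ is nondecreasing in $(I,Q,A)$. Changing $I$ by $h$ changes its value by at most $P^\top|h|$. Its iterates therefore converge to the unique solution of (1), which is nondecreasing in $(Q,A)$. The first two assertions follow from (2) by induction, using $Q^{s-1}(s)\ge0=Q^s(s)$.

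The limits commute with time shifts and so are stationary. The bounds $Z\le I\le A+P^\top\mu$ and $0\le Y\le\mu$ give finiteness, and association passes to the limit. Finally, $U^s(t)\le(U^s(t-1)+I(t)-\mu)^+$ with $U^s(s)=0$. Iterating this inequality gives (5). ∎

Symbols without a time argument will denote steady-state values at time zero. We do not assume stability, so an unlimited buffer may have infinite content. At each finite buffer, the relations (2) hold in the limit by continuity.

## 3. The Single Buffer and Lundberg Inequalities.

We first study the net input of one node. Let $\{X_t\}$ be a real stationary sequence, put $S(s,t]:=X_{s+1}+\dots+X_t$, and suppose that for some $\delta>0$

$$\mathbb Ee^{\delta S(0,n]}\le1\qquad\text{for all }n\ge0. \tag{6}$$

With independent increments, $e^{\delta S(0,n]}$ is a supermartingale and optional stopping bounds the maximum. Associated increments need not give a supermartingale. Maximal inequalities for centered associated sums are known (Newman and Wright [1982]), but here we must use the negative drift over an infinite horizon.

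Our approach is to join many climbs of the sequence end to end. First passage at a given time is not an increasing event, so (3) does not apply to it. The amount by which a record is broken *is* increasing, and we use it as a weight.

**Theorem 1.** *Let $\{X_t\}$ be stationary and associated and satisfy (6). Then $M:=\sup_{n\ge0}S(0,n]$ satisfies, for every $b\ge0$,*

$$\mathbb E(M-b)^+\le\frac{e^{-\delta b}}{\delta},\qquad \Pr\{M\ge b\}\le e^{1-\delta b}. \tag{7}$$

**Remark.** The first inequality says that $M$ is dominated in increasing convex order by an exponential variable of mean $1/\delta$. ∎

**Proof.** Fix $b$, and let $M(s,t):=\max_{s\le u\le t}S(s,u]$. For $s<t$ define

$$
\begin{aligned}
r(s,t)&:=(M(s,t)-b)^+-(M(s,t-1)-b)^+\\
&=\big(S(s,t]-\max\{b,M(s,t-1)\}\big)^+\\
&=\Big(\min\Big\{S(s,t]-b,\ \min_{s\le u<t}S(u,t]\Big\}\Big)^+.
\end{aligned}
$$

The last expression is nonnegative and nondecreasing in the increments. The first telescopes, giving $\sum_{t=s+1}^{s+m}r(s,t)=(M(s,s+m)-b)^+$.

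Fix positive integers $m,n$. Call $0=t_0<t_1<\dots<t_n$ a *chain* if all its gaps are at most $m$, and set

$$W:=\sum_{\text{chains}}\ \prod_{i=1}^n r(t_{i-1},t_i).$$

Apply (3) to each product, use stationarity, and sum over the gaps. This gives

$$\mathbb EW\ge\big(\mathbb E(M(0,m)-b)^+\big)^n. \tag{8}$$

We next bound $W$ on each sample path. Write $S_t:=S(0,t]$ and $M_t:=M(0,t)$. If a chain has a nonzero product, induction on $i$ shows that $S_{t_i}>M_{t_i-1}$ for every $i\ge1$. In particular $M_{t_i-1}=S_{t_{i-1}}+M(t_{i-1},t_i-1)$. Thus $r(t_{i-1},t_i)$ is the length of the interval

$$J_i:=\big(\max\{S_{t_{i-1}}+b,\ M_{t_i-1}\},\ S_{t_i}\big].$$

For any $y_i\in J_i$, the first time at which $S_t\ge y_i$ is $t_i$. A point of $J_1\times\dots\times J_n$ therefore determines its chain, so the boxes of different chains are disjoint. All of them lie in the simplex

$$\{y:\ y_1>b,\quad y_i>y_{i-1}+b\ \ (2\le i\le n),\quad y_n\le M_{nm}\}.$$

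Comparing volumes, we obtain

$$W\le\frac{\big((M_{nm}-nb)^+\big)^n}{n!}\le\delta^{-n}e^{\delta(M_{nm}-nb)}.$$

By (6), $\mathbb Ee^{\delta M_{nm}}\le\sum_{t=0}^{nm}\mathbb Ee^{\delta S_t}\le nm+1$. Together with (8), this yields

$$\mathbb E(M_m-b)^+\le(nm+1)^{1/n}\,\frac{e^{-\delta b}}{\delta}.$$

Letting first $n$ and then $m$ tend to infinity proves the first inequality. The second is trivial for $b<1/\delta$. Otherwise it follows from $\Pr\{M\ge b\}\le\delta\,\mathbb E(M-b+1/\delta)^+$. ∎

For a finite buffer, the quantity lost is often the relevant measure of service. With Lévy input, an exponential martingale relates it to the unused capacity (see Asmussen and Pihlsgård [2007]). Under association, the corresponding identity becomes an inequality, because the correlations at both boundaries have the favorable sign.

**Theorem 2.** *Let $0\le B<\infty$, and let $(X_t,Q_t,Y_t,Z_t)$ be stationary, with $Q_t\in[0,B]$ and*

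$$Y_t=(-Q_{t-1}-X_t)^+,\quad Z_t=(Q_{t-1}+X_t-B)^+,\quad Q_t=Q_{t-1}+X_t+Y_t-Z_t.$$

*Suppose that $Y_t$ is bounded, that $\{X_t,Z_t,-Y_t\}$ is associated, and that (6) holds. Then $\mathbb EZ_0\le e^{-\delta B}\,\mathbb EY_0$.*

**Proof.** Considering separately the cases $Y_t>0$, $Z_t>0$ and $Y_t=Z_t=0$, we have

$$
\begin{aligned}
e^{\delta Q_t}&=e^{\delta(Q_{t-1}+X_t)}+(1-e^{-\delta Y_t})-e^{\delta B}(e^{\delta Z_t}-1)\\
&\le e^{\delta Q_{t-1}}e^{\delta X_t}+\delta Y_t-\delta e^{\delta B}Z_t.
\end{aligned}
$$

Iteration gives

$$\delta e^{\delta B}\sum_{t=1}^nZ_te^{\delta S(t,n]}\le e^{\delta B}e^{\delta S(0,n]}+\delta\sum_{t=1}^nY_te^{\delta S(t,n]}.$$

Put $m_k:=\mathbb Ee^{\delta S(0,k]}$. By association, $\mathbb EZ_te^{\delta S(t,n]}\ge m_{n-t}\mathbb EZ_0$ and $\mathbb EY_te^{\delta S(t,n]}\le m_{n-t}\mathbb EY_0$. Hence

$$\delta\big(e^{\delta B}\mathbb EZ_0-\mathbb EY_0\big)\le\frac{e^{\delta B}m_n}{m_0+\dots+m_{n-1}}.$$

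We have $m_0=1$ and $m_n\le1$. Either the denominator diverges or $m_n\to0$, and in both cases the right side tends to zero. ∎

## 4. The Network and Overflow Guarantees.

To apply these results, we must verify (6) for the traffic reaching an internal node. Let $\gamma(\theta):=\theta-P\theta$ and define

$$\Theta_j:=\{\theta\ge0:\ \theta_j=1,\ \ \gamma_k(\theta)\le0\ \text{ for all }k\ne j\}.$$

This set contains $e_j$. It is a compact polytope, since $\theta\le e_j+P\theta$ for its members. Put $w:=R^{-1}\mathbf 1\ge\mathbf 1$. For $\theta\in\Theta_j$,

$$w\cdot\gamma(\theta)=\mathbf 1\cdot\theta\ge1,\qquad\text{and hence}\qquad 1/w_j\le\gamma_j(\theta)\le1. \tag{9}$$

Our deterministic condition for node $j$ at parameter $\delta>0$ is

$$a(\delta\theta)\le\delta\,\mu\cdot\gamma(\theta)\qquad\text{for some }\theta\in\Theta_j. \tag{10}$$

It is checked by minimizing a convex function over a polytope, and it does not involve the buffers.

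As an example, take two nodes in series with independent external inputs. Condition (10) for the second node is

$$\mu_2\ge\frac{a(\delta e_2)}{\delta}+\min_{0\le u\le1}\Big\{\frac{a(\delta ue_1)}{\delta}+(1-u)\mu_1\Big\}.$$

The minimum is the familiar effective bandwidth of a departure process (de Veciana, Courcoubetis and Walrand [1994], Chang [1995]).

The difficulty in steady state is that an interval may begin with a large amount of fluid stored upstream. We avoid estimating that amount. In a network started empty, cumulative inflow is easily bounded, and association transfers the bound to each steady-state interval.

**Proposition 1.** *Under Assumption 1 and condition (10), for all buffer sizes and all $m\ge1$,*

$$\mathbb E\exp\{\delta(I_j(0,m]-m\mu_j)\}\le1.$$

**Proof.** Let $\theta$ satisfy (10). Start the network empty at time zero, and let $\bar I,\bar D,\bar A$ be the totals over $(0,T]$. Conservation gives $\bar I-\bar D\ge0$, so by (1)

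$$\bar I_j-\bar D_j\le\theta\cdot(\bar I-\bar D)=\theta\cdot\bar A-\gamma(\theta)\cdot\bar D.$$

Since $e_j-\gamma(\theta)\ge0$ and $\bar D\le T\mu$, it follows that

$$\bar I_j-T\mu_j\le\theta\cdot\bar A-T\mu\cdot\gamma(\theta).$$

By (4) and (10), we conclude that $\mathbb E\exp\{\delta(I_j^0(0,T]-T\mu_j)\}\le1$.

Take $T=nm$ and define

$$\varphi_i:=\mathbb E\exp\{\delta(I^0_j(im,(i+1)m]-m\mu_j)\}.$$

Lemma 1 and (3) give $\varphi_0\varphi_1\cdots\varphi_{n-1}\le1$ for every $n$. By stationarity of the input, $\varphi_i=\mathbb E\exp\{\delta(I_j^{-im}(0,m]-m\mu_j)\}$. These positive numbers increase to the expectation in the statement. If their limit exceeded one, their products would be unbounded. ∎

We can now state the main result.

**Theorem 3.** *Consider the network (1)–(2) under Assumption 1, and suppose that (10) holds for node $j$ and $\delta>0$. Then, for every $B\in[0,\infty]^d$ and every $b\ge0$, the steady state satisfies*

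$$\mathbb E(U_j-b)^+\le\frac{e^{-\delta b}}{\delta},\qquad \Pr\{U_j\ge b\}\le e^{1-\delta b}. \tag{11}$$

*If $B_j<\infty$, then also*

$$\Pr\{Z_j>0\}\le e^{1-\delta B_j},\qquad \mathbb EZ_j\le e^{-\delta B_j}\,\mathbb EY_j. \tag{12}$$

**Proof.** By Lemma 1 and Proposition 1, $X_t:=I_j(t)-\mu_j$ is stationary and associated and satisfies (6). The same is true of its time reversal, so (5) and Theorem 1 give (11). The first part of (12) follows because $Z_j>0$ means $U_j>B_j$. The second follows from Lemma 1 and Theorem 2. ∎

The two expectation bounds cannot be improved by any constant factor. Take a single node with independent net inputs $\pm\epsilon$, where the down step is $e^{\delta\epsilon}$ times as likely as the up step. Then (10) holds with equality. For an unlimited buffer, $\Pr\{U\ge k\epsilon\}=e^{-\delta k\epsilon}$. When $B$ is a multiple of $\epsilon$, detailed balance gives $\mathbb EZ=e^{-\delta(B+\epsilon)}\mathbb EY$. Both bounds are approached as $\epsilon\to0$. We do not know whether the factor $e$ in the probability bounds is needed.

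Association cannot simply be dropped. Let nodes 1 and 2 send all their output to node 3, with $\mu=(3/2,3/2,2)$ and unlimited buffers. In each period, an independent fair coin assigns two units of input to node 1 or node 2. Then $\theta=(1,1,1)$ satisfies (10) at node 3 for every $\delta$. However, the assignments $1,1,2$ leave at least $1/2$ at node 3. Thus $\Pr\{U_3\ge1/2\}\ge1/8$, and (11) fails for large $\delta$.

A particular choice of $\theta$ justifies the linear planning rule for buffered networks.

**Corollary 1.** *Suppose Assumption 1 holds, the inputs at different nodes are independent, and their effective bandwidths $\beta_k:=a(\delta e_k)/\delta$ are finite. Let $\lambda^\delta$ solve $\lambda^\delta=\beta+P^\top\lambda^\delta$. Then the conclusions of Theorem 3 hold at every node with $\mu_j\ge\lambda_j^\delta$, whatever the other capacities.*

**Proof.** Let $\theta_k$ be the probability that the chain with transition matrix $P$, started at $k$, ever visits $j$. Then $\theta\in\Theta_j$, $\theta\le\mathbf 1$, and $\gamma_k(\theta)=0$ for $k\ne j$. By independence and convexity,

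$$a(\delta\theta)=\sum_ka(\delta\theta_ke_k)\le\delta\,\theta\cdot\beta=\delta\,\gamma(\theta)\cdot\lambda^\delta\le\delta\,\gamma(\theta)\cdot\mu.\qquad∎$$

Since the $\beta_k$ do not depend on $P$, a planner with one traffic class may route them by linear programming and use the resulting flow fractions. This is the path and capacity allocation of Birge and Dempster, now with a guarantee at each buffer.

For optimal planning we also need a converse to Theorem 3. Its first step uses the superadditive approach to large deviations (see Lebowitz and Schonmann [1988] for associated fields).

**Theorem 4.** *Suppose Assumption 1 holds and (10) fails for $j$, $\delta$ and $\mu$. Then there are $\delta'<\delta$, $\kappa>0$, a finite vector $\Delta$ and a neighborhood of $\mu$ in $\mathbb R^d_+$ with the following property. For all capacities in this neighborhood, all $B\ge\Delta$ and all finite $b\in[0,B_j]$,*

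$$\min\big\{\Pr\{U_j>b\},\ \mathbb E(U_j-b)^+\big\}\ge\kappa e^{-\delta'b}.$$

**Proof.** We first select an input rate that is sufficiently likely. Let $K$ be the set of $(x,\ell)\in\mathbb R^d_+\times\mathbb R_+$ such that

$$\Pr\{A(0,m]\ge mx\}\ge e^{-m\ell}\qquad\text{for some }m\ge1. \tag{13}$$

Concatenating blocks and applying (3) shows that $K$ is closed under convex combinations with rational weights.

For $\eta\ge0$, put $\sigma:=\sup_K(\eta\cdot x-\ell)$. We claim that $a(\eta)\le\sigma$, and may assume $\sigma<\infty$. By definition of $K$, $\Pr\{A(0,m]\ge z\}\le e^{m\sigma-\eta\cdot z}$ for all $m$ and all $z\ge0$. Let $0<u<1$, and sum over the nonnegative integer vectors $z$ that vanish wherever $\eta$ does. We obtain

$$\mathbb Ee^{u\eta\cdot A(0,m]}\le\sum_ze^{u\eta\cdot(z+\mathbf 1)}e^{m\sigma-\eta\cdot z}=Ce^{m\sigma},$$

where $C<\infty$ does not depend on $m$. Thus $a(u\eta)\le\sigma$, and lower semicontinuity proves the claim.

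Since (10) fails, each $\theta\in\Theta_j$ consequently has some $(x,\ell)\in K$ with

$$\delta\big(\theta\cdot x-\mu\cdot\gamma(\theta)\big)-\ell>0.$$

By compactness, finitely many pairs suffice for all $\theta$. The expression is affine in $\theta$, so the minimax theorem gives a single convex combination of these pairs for which it is positive throughout $\Theta_j$. Its weights may be taken rational. Hence there are $(x,\ell)\in K$ and $v>\ell/\delta$ such that

$$\theta\cdot x-\mu\cdot\gamma(\theta)>v\qquad\text{for all }\theta\in\Theta_j. \tag{14}$$

This remains true in a neighborhood of $\mu$, and from now on $\mu$ denotes any capacity vector in that neighborhood. Fix $m$ from (13), and put $\Delta:=2mR^{-1}x$.

Next we show that the rate $x$ overloads node $j$. Let $\lambda=x+P^\top f$ with $f=\lambda\wedge\mu$, and let $O:=\{k\ne j:\lambda_k>\mu_k\}$. Take $\theta_k$ to be the probability of reaching $j$ from $k$ without visiting $O$. Then $\theta\in\Theta_j$, $\theta$ vanishes on $O$, and $\gamma(\theta)$ vanishes outside $O\cup\{j\}$. Therefore

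$$\theta\cdot x-f\cdot\gamma(\theta)=\theta\cdot(\lambda-f)=(\lambda_j-\mu_j)^+,$$

while $(\mu-f)\cdot\gamma(\theta)=(\mu_j-f_j)\gamma_j(\theta)\ge0$. By (14), $\lambda_j-\mu_j>v$.

Now let $T$ be a multiple of $m$. Consider the event that each of the $T/m$ consecutive blocks in $(0,T]$ brings at least $mx$. By (3), it has probability at least $e^{-\ell T}$. On this event, $A(s,t]\ge(t-s-2m)x$ for $0\le s\le t\le T$. In the network started empty at time zero, define the coordinatewise shortfalls

$$\Phi(t):=\max_{0\le s\le t}\{(t-s)f-D(s,t]\},\qquad \Psi(t):=\max_{0\le s\le t}\{(t-s)f-I(s,t]\}.$$

They obey $\Phi(t)=(\Phi(t-1)+f-D(t))^+$ and $\Psi(t)=(\Psi(t-1)+f-I(t))^+$. Since $f\le x+P^\top f$, we also have $\Psi(t)\le2mx+P^\top\Phi(t)$. We show by induction that

$$\Phi(t)\le\Delta,\qquad \Phi(t)\le\Psi(t)+Q(t),\qquad 0\le t\le T. \tag{15}$$

Both inequalities hold at time zero. Assume them at $t-1$. If $D_k(t)=\mu_k$, then $\Phi_k(t)\le\Phi_k(t-1)\le\Delta_k$. Otherwise $D_k(t)=Q_k(t-1)+I_k(t)$, and the second inequality at $t-1$ gives $\Phi_k(t)\le\Psi_k(t)$. As $\Delta=2mx+P^\top\Delta$, the two cases imply

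$$(\Phi(t)-\Delta)^+\le P^\top(\Phi(t)-\Delta)^+.$$

The spectral radius is less than one, so $\Phi(t)\le\Delta$.

For the second inequality, if $Z_k(t)>0$, then $Q_k(t)=B_k\ge\Delta_k\ge\Phi_k(t)$. If $Z_k(t)=0$, then

$$\Phi_k(t-1)+f_k-D_k(t)\le\Psi_k(t-1)+f_k-I_k(t)+Q_k(t)\le\Psi_k(t)+Q_k(t).$$

This completes the induction.

By (15), $I_j(0,T]\ge T\lambda_j-\Delta_j$. Since $b\le B_j$, conservation at node $j$ gives

$$vT-\Delta_j\le I_j(0,T]-T\mu_j\le U_j(T)+\sum_{t=1}^{T-1}Z_j(t)\le b+\sum_{t=1}^T(U_j(t)-b)^+.$$

Choose $T$ as the least multiple of $m$ with $vT\ge b+\Delta_j+1$. The last sum is then at least one on our event. By Lemma 1, the same holds in steady state. Both quantities in the theorem are therefore at least $e^{-\ell T}/T$. Since $T\le m+(b+\Delta_j+1)/v$, any $\delta'\in(\ell/v,\delta)$ gives the result. ∎

## 5. The Strategic Level and Least Capacity Plans.

We return to the choice of capacities, with the routing fixed. Give each node a target $\delta_j>0$. For unlimited buffers and a nondecreasing cost function $C$, consider

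$$\min_{\mu\ge0}\ C(\mu)\quad\text{subject to}\quad \Pr\{Q_j>b\}\le e^{1-\delta_jb}\quad\text{for all }b\ge0\text{ and all }j. \tag{16}$$

Alternatively, we may impose

$$\mathbb E(Q_j-b)^+\le e^{-\delta_jb}/\delta_j\qquad\text{for all }b\ge0\text{ and all }j, \tag{17}$$

which are stochastic dominance constraints of the kind studied by Dentcheva and Ruszczyński [2003].

**Assumption 2:** For every $j$, $a(\delta_je_j)<\infty$. ∎

Without this assumption, (10) fails at some node for every $\mu$, and Theorem 4 shows that both problems are infeasible. Define the *network effective bandwidth* of node $j$ by

$$G_j(\mu):=\min_{\theta\in\Theta_j}\ \frac{a(\delta_j\theta)/\delta_j-\sum_{k\ne j}\gamma_k(\theta)\mu_k}{\gamma_j(\theta)}. \tag{18}$$

The minimum is finite because $e_j\in\Theta_j$, and it is attained by lower semicontinuity and (9). Condition (10) at parameter $\delta_j$ is precisely $\mu_j\ge G_j(\mu)$.

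Each $G_j$ is nonnegative, nondecreasing and concave. A faster upstream node passes on more of each burst, and so raises the requirement downstream. The constraints are thus reverse convex. Their order structure nevertheless permits a least element argument of the type used by Cottle and Veinott [1972] and Yates [1995]. Put $\bar w:=\max_kw_k$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and all buffers are unlimited.*

*(a) The constraints in (16), the constraints (17), and the system $\mu\ge G(\mu)$ have the same solutions $\mu\ge0$.*

*(b) This set has a least element $\mu^*$, which is optimal for every nondecreasing cost. The iteration $\mu\leftarrow G(\mu)$ converges to it from any $\mu\ge0$, with ratio at most $1-1/\bar w$ in the norm $\max_k|\mu_k|/w_k$. It is also the unique solution of the convex program*

$$\max_{\mu\ge0}\ \sum_k\mu_k\quad\text{subject to}\quad \delta_j\,\mu\cdot\gamma(\theta)\le a(\delta_j\theta)\quad\text{for all }\theta\in\Theta_j\text{ and all }j. \tag{19}$$

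*(c) There is also a least feasible integer vector $\mu^\circ$. The iteration $\mu\leftarrow\lceil G(\mu)\rceil$, started at zero, reaches it in finitely many steps.*

**Proof.** Since $Q=U$ for unlimited buffers, (a) follows from Theorems 3 and 4.

For (b), equation (9) gives, for $\theta\in\Theta_j$,

$$\frac{-\sum_{k\ne j}\gamma_k(\theta)w_k}{\gamma_j(\theta)}=w_j-\frac{\mathbf 1\cdot\theta}{\gamma_j(\theta)}\le w_j-1.$$

Hence, for $s\ge0$,

$$G(\mu+sw)\le G(\mu)+s(w-\mathbf 1)\le G(\mu)+s(1-1/\bar w)w. \tag{20}$$

With monotonicity, this makes $G$ a contraction of $\mathbb R_+^d$ with the stated ratio. Let $\mu^*$ be its fixed point. If $\mu\ge G(\mu)$, the iterates decrease to $\mu^*$, so $\mu\ge\mu^*$. If $\mu\le G(\mu)$, they increase to $\mu^*$, so $\mu\le\mu^*$. The constraints of (19) say exactly that $\mu\le G(\mu)$, which completes (b).

For (c), let $\hat\mu:=\lceil\mu^*+(\bar w-1)w\rceil$. Then $\hat\mu\le\mu^*+\bar ww$, and (20) gives $G(\hat\mu)\le\mu^*+(\bar w-1)w\le\hat\mu$. A feasible integer vector therefore exists. The rounded iterates from zero are nondecreasing and remain below every such vector. They must stop, and the vector at which they stop is feasible. ∎

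Finally, consider the original problem, with finite buffers and one grade of service per node. Given $0<B_j<\infty$, $0<g_j<1$ and prices $c_j>0$, put

$$\delta_j:=\frac{1+\ln(1/g_j)}{B_j}.$$

For $n\ge1$, give the network buffers $nB$ and consider

$$\min_{\mu\ge0}\ c\cdot\mu\quad\text{subject to}\quad\Pr\{Z_j>0\}\le e^{1-n\delta_jB_j}\quad\text{for all }j. \tag{21}$$

At $n=1$ the constraints are exactly $\Pr\{Z_j>0\}\le g_j$.

**Theorem 6.** *Under Assumptions 1 and 2, the plans $\mu^*$ and $\mu^\circ$ are feasible in (21) for every $n\ge1$. The optimal value of (21) tends to $c\cdot\mu^*$ as $n\to\infty$. If capacities must be integers, then $\mu^\circ$ is the unique optimal solution for all sufficiently large $n$.*

**Proof.** Feasibility follows from (12). Take any feasible plans $\mu^n$ with $c\cdot\mu^n\le c\cdot\mu^*$. They are bounded, so let $\mu$ be a limit point. If $\mu_j<G_j(\mu)$ for some $j$, Theorem 4 with $b=nB_j$ gives

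$$\Pr\{Z_j>0\}\ge\kappa e^{-n\delta'B_j},\qquad\delta'<\delta_j,$$

for large $n$ along the subsequence. This contradicts feasibility. Hence $\mu\ge G(\mu)$, so $\mu\ge\mu^*$, and the cost bound forces $\mu=\mu^*$. Applying this to nearly optimal plans proves convergence of the values.

Only finitely many nonnegative integer plans cost at most $c\cdot\mu^\circ$. By Theorem 5(c), each of them other than $\mu^\circ$ violates $\mu\ge G(\mu)$. By Theorem 4, all of these are infeasible for large $n$. ∎

The saving over the linear rule can be large. Suppose a node with bounded, independent, identically distributed input $A_1(t)$ divides its output equally among $N$ terminal nodes, all with target $\delta$. Corollary 1 assigns the terminal nodes a total capacity of $a(\delta e_1)/\delta$. Taking $\theta_1=1/N$ in (18) shows that $\mu^*$ assigns them at most $Na(\delta e_1/N)/\delta$, which tends to $\mathbb EA_1(0)$. For inputs consisting of rare large bursts, the ratio of these totals is arbitrarily large.

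## Conclusion.

For single-class fluid networks in discrete time, with constant capacities, fixed routing and stationary associated inputs, a large deviation calculation certifies overflow and loss at every buffer size. The guarantee does not deteriorate with network size or feedback. It leads to a least capacity plan that is independent of prices, including when capacities are integers.

The plan is exactly optimal under constraints on entire tails. Under a single chance constraint at a fixed buffer size, it is safe but may be conservative, and we have proved its optimality only as the buffers grow. Our results do not cover machine breakdowns, random routing of individual particles, or several traffic classes sharing a server. Each of these can create negative dependence among internal flows, so comparable guarantees for them will require a further argument.
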